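# Multipliers and Locality of Influence in Support Vector Machines for Regression

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask which kernels confine the effect of an outlier on a support vector machine to a neighborhood of the outlier, whatever the distribution of the other data. Fast decay of the kernel is not sufficient. Firstly, we attach to an arbitrary normalized kernel $k$ a distance $D_k$, defined by the multipliers of its Hilbert space, and prove that the normalized influence of $x$ on $x'$ is at most $1/\cosh D_k(x,x')$. If varying coefficient models are admitted, this is the worst-case influence up to a factor of four. Secondly, for a translation invariant kernel $\kappa(x-x')$, we show that the influence decays exponentially, uniformly in the distribution, if and only if $\kappa(x)\cosh\langle b,x\rangle$ is positive definite for all $b$ in a ball around the origin. The largest radius of such a ball is the exact decay rate for models with at least two coefficient functions, and it is the rate up to a factor of two for the ordinary support vector machine. It is zero for the Gaussian kernel and $\sin(\pi/(2\nu+d))$ for the Matérn kernel of smoothness $\nu\ge1/2$ on $\mathbb R^d$. The loss function need not be smooth.

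**Keywords:** Bouligand influence function, locality, Matérn kernel, multipliers, robustness, support vector machines

## 1. Introduction

Suppose that a real response is to be predicted from an input in a closed set $X\subset\mathbb R^d$. Let $k$ be a continuous kernel on $X$ with $k(x,x)=1$, and let $\mathcal H$ be its reproducing kernel Hilbert space (RKHS). Throughout, the loss is $L(y,t)=\psi(t-y)$, where $\psi:\mathbb R\to[0,\infty)$ is convex, has Lipschitz constant $|L|_1<\infty$, and tends to infinity at $\pm\infty$. The pinball, $\varepsilon$-insensitive, Huber and logistic losses are of this type. We put $\Delta_L:=\psi'(+\infty)-\psi'(-\infty)$ and consider only distributions with $\mathbb E|Y|<\infty$.

We treat the ordinary support vector machine (SVM) together with its version for the varying coefficient models of Hastie and Tibshirani (1993). Let $V_1:=\{1\}$, and let $V_q$ be the unit sphere of $\mathbb R^q$ for $q\ge2$. An observation is a triple $z=(x,v,y)\in X\times V_q\times\mathbb R$, and a vector $f=(f_1,\dots,f_q)\in\mathcal H^q$ of coefficient functions predicts $y$ by $\langle v,f(x)\rangle$. For $\lambda>0$, set

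$$T(\mathrm P):=f_{\mathrm P,\lambda}:=\arg\min_{f\in\mathcal H^q}\int L\big(y,\langle v,f(x)\rangle\big)\,d\mathrm P(x,v,y)+\lambda\|f\|^2_{\mathcal H^q}.$$

For $q=1$ this is the usual SVM with kernel $k$. For $q\ge2$ it is the usual SVM with kernel $k(x,x')\langle v,v'\rangle$. Euclidean norms are denoted by $|\cdot|$.

Christmann and Van Messem (2008) introduced the Bouligand influence function (BIF) to study SVMs with non-smooth losses. When it exists, it is the norm limit

$$\mathrm{BIF}(\mathrm Q;T,\mathrm P)=\lim_{\varepsilon\downarrow0}\frac{T((1-\varepsilon)\mathrm P+\varepsilon\mathrm Q)-T(\mathrm P)}{\varepsilon},$$

and one writes $\mathrm{BIF}(z;T,\mathrm P)$ if $\mathrm Q=\delta_z$. Their formula for the BIF has a part which is free of $\mathrm Q$ and a part which depends on $\mathrm Q$. At the end of their Section 2 they express the expectation that the second part is approximately local for the Gaussian kernel, since this kernel decays so quickly. The formula, however, applies an inverse Hessian to $k(\cdot,x)$. The remaining data may therefore relay a disturbance to places where $k(\cdot,x)$ is negligible. This suggests the question of the present paper: *which property of a kernel makes the influence local for every distribution, and how fast does the influence then decay?*

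The distribution-free stability bounds known to us do not involve the distance to the contamination. They estimate a norm of $f_{\mathrm P,\lambda}-f_{\tilde{\mathrm P},\lambda}$ by a multiple of $\lambda^{-1}|L|_1\|\mathrm P-\tilde{\mathrm P}\|_{\rm tv}$, see Christmann and Steinwart (2007), Christmann et al. (2009), and Köhler and Christmann (2021). Localized SVMs obtain locality by dividing the input space (Dumpert, 2019).

Spatial decay has mainly been studied for least squares and interpolation. Examples are the equivalent kernels of Silverman (1984), the inverse matrix bounds of Demko et al. (1984), and the estimates for Lagrange functions of Hangelbroek et al. (2010) and Harbrecht et al. (2024). These results depend on the regularity of the design or on a condition number. Cai et al. (2024) describe Gaussian posterior covariances in terms of the design and the bandwidth. Stein (2011) connects the related screening effect with the regularity of the spectral density, and Karvonen and Oates (2026) discuss other drawbacks of the Gaussian kernel. We are not aware of a necessary and sufficient condition for locality uniformly over all designs, even for least squares.

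Our answer is phrased in terms of the following distance. Call $u:X\to\mathbb R$ *admissible* if

$$k(x,x')\cosh\big(u(x)-u(x')\big)$$

is again a kernel, that is, positive semidefinite, and put

$$D_k(x,x'):=\sup\{|u(x)-u(x')|\,;\ u\text{ admissible}\}\in[0,\infty].$$

Admissibility means that $\tanh u$ is a contractive multiplier of $\mathcal H$. Thus the pseudometric $D_k$ is a real form of the Carathéodory distance of the multiplier algebra, see Arcozzi et al. (2011).

Our methods have the following precedents. The upper bounds are a multiplier version of the exponential weights of Combes and Thomas (1973). Barbatis and Davies (1996) used such weights to obtain sharp constants for elliptic operators of higher order. Our general lower bound rests on the convexity gained by passing to vector-valued functions. This idea appears in the lossless S-procedure (Megretski and Treil, 1993) and in Nevanlinna–Pick interpolation for general multiplier algebras (Davidson and Hamilton, 2011).

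Section 2 defines the worst-case influence and states the two main theorems. Section 3 evaluates them for Gaussian, compactly supported and Matérn kernels, and Section 4 is a discussion. The proofs are collected in the Appendix.

## 2. Main Results

Mixing $\mathrm P$ with an outlier reduces the weight of all other data, which has a global effect unrelated to the position of the outlier. We remove this effect by comparing two outliers that differ only in their responses.

**Definition 1** *For $q\in\mathbb N$, the **worst-case influence** of $x\in X$ on $x'\in X$ is*

$$I_q(x,x'):=\sup\ \frac{2\lambda}{\Delta_L}\,\Big|\mathrm{BIF}\big((x,v,y);T,\mathrm P\big)(x')-\mathrm{BIF}\big((x,v,\tilde y);T,\mathrm P\big)(x')\Big|.$$

*The supremum runs over all $\lambda>0$, $\mathrm P$, $v\in V_q$ and $y,\tilde y\in\mathbb R$ for which both BIFs exist. Further, $I_\infty:=\sup_qI_q$.*

With this normalization, one would have $I_q=|k|$ if the other data did not react to the outlier.

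**Theorem 2** *The function $I_q$ does not depend on the loss, and $|k|\le I_1\le I_2\le\dots\le I_\infty$. For all $x,x'\in X$,*

$$\frac12\,e^{-D_k(x,x')}\ \le\ I_\infty(x,x')\ \le\ \frac{1+|k(x,x')|}{1+\cosh D_k(x,x')}\ \le\ \frac1{\cosh D_k(x,x')}.\tag{1}$$

*Moreover, for all $q\in\mathbb N$, $\lambda>0$, $x'\in X$ and all distributions $\mathrm P,\tilde{\mathrm P}$,*

$$\big|f_{\tilde{\mathrm P},\lambda}(x')-f_{\mathrm P,\lambda}(x')\big|\le\frac{|L|_1}{2\lambda}\int I_q(x,x')\,d|\tilde{\mathrm P}-\mathrm P|(x,v,y).\tag{2}$$

**Remark 3**

1. *The two ends of (1) differ by a factor of at most four. The examples below show that neither can be improved by a constant factor.*
2. *Inequality (2) does not require the BIF to exist, and it holds for empirical distributions. Replacing $I_q$ by $1$ gives the usual total variation bound.*
3. *For the pinball loss, $I_q$ is unchanged if $\lambda$ is held fixed in Definition 1.*

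Now let $X=\mathbb R^d$ and $k(x,x')=\kappa(x-x')$. For $q\in\mathbb N\cup\{\infty\}$ define the *decay rate*

$$\alpha_q:=\liminf_{|x|\to\infty}\frac{-\log I_q(0,x)}{|x|}.$$

We compare it with

$$a_*:=\sup\{a\ge0\,;\ \kappa(x)\cosh\langle b,x\rangle\text{ is a positive definite function for all }|b|\le a\}.$$

Every $a$ in this set satisfies $|\kappa(x)|\le1/\cosh(a|x|)$, so $a_*$ is finite. The supremum is attained, because pointwise limits preserve positive definiteness.

**Theorem 4** *Let $k$ be translation invariant on $\mathbb R^d$. Then $I_\infty(x,x')\le1/\cosh(a_*|x-x'|)$, and*

$$\alpha_q=a_*\quad\text{for }2\le q\le\infty,\qquad\qquad a_*\le\alpha_1\le2a_*.$$

*In particular, the worst-case influence of the ordinary SVM decays exponentially if and only if $a_*>0$.*

By (2), arbitrary changes to all observations at distance at least $R$ from $x'$ move the prediction at $x'$ by at most $|L|_1/(\lambda\cosh(a_*R))$, provided the changed observations stay that far away.

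The next result describes the kernels with $a_*>0$. We write $\hat\kappa(\zeta):=\int\kappa(x)e^{-i\zeta\cdot x}dx$, also for complex $\zeta$, where the dot is the bilinear product.

**Corollary 5** *Let $k$ be translation invariant on $\mathbb R^d$.*

1. *Multiplying $\kappa$ by a continuous positive definite function $\kappa_0$ with $\kappa_0(0)=1$ does not decrease $a_*$.*
2. *For $d=1$ and $a>0$, we have $a_*\ge a$ if and only if $\kappa(x)=\kappa_0(x)/\cosh(ax)$ for such a function $\kappa_0$.*
3. *If $a_*>0$, then $\hat\kappa>0$ and $|\nabla\log\hat\kappa|\le\pi/(2a_*)$ on $\mathbb R^d$.*
4. *If $\kappa$ is twice continuously differentiable and has length scale $\ell$, in the sense that $\sum_j\partial_j^2\kappa(0)=-d/\ell^2$, then $a_*\le\pi/(2\ell\sqrt d)$.*

For $\kappa(x)=1/\cosh(ax)$ on the line, part 2 and the two theorems give $I_q=k=1/\cosh D_k$ for all $q$. Hence the upper bound in (1) is attained. Since $\hat\kappa(\omega)=(\pi/a)/\cosh(\pi\omega/(2a))$, the constant in part 3 is also sharp.

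## 3. Examples

We begin with two kernels that decay faster than every exponential.

**Corollary 6** *For the Gaussian kernel $\kappa(x)=\exp(-|x|^2/\gamma^2)$ on $\mathbb R^d$ and the triangular kernel $\kappa(x)=\max\{1-|x|/\gamma,0\}$ on $\mathbb R$, we have $\alpha_q=0$ for all $q\ge1$. For the Gaussian kernel, moreover, $D_k\equiv0$, so that $1/2\le I_\infty\le(1+k)/2$.*

The last statement shows that the constant $1/2$ in (1) is sharp.

The Matérn kernel with smoothness $\nu$ and scale $\gamma$ is given by

$$\hat\kappa(\omega)=\mathrm{const}\cdot(1+\gamma^2|\omega|^2)^{-\beta},\qquad\beta:=\nu+d/2.$$

It behaves like $|x|^{\nu-1/2}e^{-|x|/\gamma}$ at infinity, up to a constant. Despite these heavier tails, its decay rates are positive. They are determined almost exactly even for $q=1$.

**Corollary 7** *For the Matérn kernel with $\beta\ge1$,*

$$\alpha_q=\frac1\gamma\sin\frac{\pi}{2\nu+d},\qquad2\le q\le\infty.$$

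*If $\beta\ge2$, then the ordinary SVM satisfies*

$$\frac1\gamma\sin\frac{\pi}{2\nu+d}\ \le\ \alpha_1\ \le\ \frac1\gamma\sin\frac{\pi+8\cdot5^{-\beta}}{2\nu+d}.$$

For example, the Laplace kernel $\exp(-|x|/\gamma)$ on $\mathbb R^{10}$ has $0.2817\le\gamma\alpha_1\le0.2819$. In high dimensions its range of influence $1/\alpha_1$ is asymptotic to $\gamma d/\pi$, although the kernel itself has range $\gamma$.

For $\nu=1+d/2$, the length scale in Corollary 5 is $\ell=\gamma\sqrt d$. The ratio of $a_*$ to the general bound $\pi/(2\ell\sqrt d)$ is then $(2d/\pi)\sin(\pi/(2d+2))$, which tends to one. Thus, as $d\to\infty$, this Matérn kernel has asymptotically the largest $a_*$ among all translation invariant kernels with the same length scale.

One may wonder whether $\alpha_1=a_*$ always holds. It does not, as the following exact computation shows.

**Proposition 8** *Let $d=1$ and $\kappa(x)=(1+|x|)e^{-|x|}$, the Matérn kernel with $\nu=3/2$ and $\gamma=1$. Then*

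$$\alpha_1=\min_{s>0}\frac{\theta(s)}s,\qquad\text{where}\quad\theta(s):=\operatorname{arcosh}\frac{\sinh s\cosh s-s}{s\cosh s-\sinh s},$$

*and this minimum is strictly greater than $a_*=1/\sqrt2$.*

Numerically, $\alpha_1\approx0.721$ and $a_*\approx0.707$. The slowest decay is produced by equally spaced inputs with spacing about $4.5$.

## 4. Discussion

A bounded kernel and a Lipschitz continuous loss limit the size of the influence function. Its reach is governed by a different feature of the kernel, namely the contractive multipliers of the RKHS. For translation invariant kernels, exponential locality requires a spectral density whose logarithm is Lipschitz continuous. The spectrum of the Gaussian kernel decays too quickly for this, and that of the triangular kernel has zeros. By Corollaries 5 and 7, both kernels become exponentially local after multiplication by a Matérn kernel, however wide.

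These are worst-case statements. For a particular well-spread distribution, the influence may decay much faster. We also stress that the lower bound in (1) uses arbitrarily many coefficient functions. For $q=1$ our converse is restricted to translation invariant kernels, and we have not determined the best constant in $\alpha_1\le2a_*$. Proposition 8 shows that it exceeds one.

## Appendix A. Proofs

### A.1 Proofs for the Results in Section 2

We use the following standard criterion, see Paulsen and Raghupathi (2016, Chapter 5).

**Theorem 9** *Let $m:X\to\mathbb R$. The map $f\mapsto mf$ is a contraction of $\mathcal H$ into itself if and only if $(1-m(x)m(x'))k(x,x')$ is positive semidefinite.*

For $m=\tanh u$ we have

$$1-m(x)m(x')=\frac{\cosh(u(x)-u(x'))}{\cosh u(x)\cosh u(x')}.\tag{3}$$

Hence $u$ is admissible exactly if $\tanh u$ is a contractive multiplier.

For $e\in\mathbb R^q$ put $\Phi(x,e):=k(\cdot,x)e\in\mathcal H^q$, so that $\langle f,\Phi(x,e)\rangle=\langle e,f(x)\rangle$. For a finite measure $\mu$ on $X\times V_q$ define

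$$C_\mu f:=\int\langle v,f(\xi)\rangle\,\Phi(\xi,v)\,d\mu(\xi,v),\qquad g^\mu_{x,e}:=(\mathrm{id}+C_\mu)^{-1}\Phi(x,e).$$

The operator $C_\mu$ is bounded and positive, so $\|g^\mu_{x,e}\|\le|e|$. The function $g^\mu_{x,e}$ represents the functional $f\mapsto\langle e,f(x)\rangle$ with respect to the Hilbert norm

$$\|f\|_\mu^2:=\|f\|^2_{\mathcal H^q}+\int\langle v,f(\xi)\rangle^2\,d\mu(\xi,v).\tag{4}$$

**Lemma 10** *Inequality (2) holds, and*

$$I_q(x,x')=\sup\{|g^\mu_{x,e}(x')|\,;\ \mu\text{ a finite measure on }X\times V_q,\ |e|=1\}.\tag{5}$$

**Proof.** Denote the right side of (5) by $J_q(x,x')$. It is a supremum of continuous functions, hence measurable.

Assume first that $\psi$ has a bounded continuous second derivative. Write $f=f_{\mathrm P,\lambda}$, $\tilde f=f_{\tilde{\mathrm P},\lambda}$ and $h=\tilde f-f$. Put

$$s(z):=\psi'\big(\langle v,\tilde f(x)\rangle-y\big),\qquad c(z):=\int_0^1\psi''\big(\langle v,f(x)+th(x)\rangle-y\big)\,dt\ge0.$$

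Subtracting the first order conditions for $f$ and $\tilde f$ gives

$$2\lambda h+\int c(z)\langle v,h(x)\rangle\Phi(x,v)\,d\mathrm P(z)+\int s(z)\Phi(x,v)\,d(\tilde{\mathrm P}-\mathrm P)(z)=0.$$

Let $\mu$ be the $(x,v)$-marginal of $c\,d\mathrm P/(2\lambda)$. Then

$$h=-\frac1{2\lambda}\int s(z)\,g^\mu_{x,v}\,d(\tilde{\mathrm P}-\mathrm P)(z).$$

This gives (2) with $J_q$ in place of $I_q$. If $\tilde{\mathrm P}-\mathrm P=\varepsilon(\delta_{(x,v,\tilde y)}-\delta_{(x,v,y)})$, it also gives

$$|h(x')|\le\frac{\varepsilon\Delta_L}{2\lambda}J_q(x,x').\tag{6}$$

A general $\psi$ is the uniform limit of its convolutions $\psi_n$ with narrowing normal densities. These satisfy the smoothness assumption, and their derivatives lie in $[\psi'(-\infty),\psi'(+\infty)]$. By strong convexity, the corresponding minimizers satisfy $\lambda\|f_n-f\|^2\le2\|\psi_n-\psi\|_\infty$. Both inequalities therefore pass to the limit. Applying (6) to two contaminations of the same distribution and letting $\varepsilon\downarrow0$ shows $I_q\le J_q$.

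For the converse, fix $\mu\ne0$ with total mass $|\mu|$. Let $(x,v)$ have distribution $\mu/|\mu|$, and let $Y$ be an independent normal variable with variance one. The function $r(t):=\mathbb E\psi(t-Y)$ is smooth, tends to infinity at $\pm\infty$, and has $r''>0$. Choose the mean of $Y$ such that $r'(0)=0$, and put $\lambda:=r''(0)/(2|\mu|)$. The resulting distribution $\mathrm P$ has $T(\mathrm P)=0$.

Let $z=(x,e,y)$, where $e\in V_q$ and $\psi$ is differentiable at $-y$. The function $f_\varepsilon:=T((1-\varepsilon)\mathrm P+\varepsilon\delta_z)$ satisfies

$$2\lambda f_\varepsilon+\frac{1-\varepsilon}{|\mu|}\int r'\big(\langle v,f_\varepsilon(\xi)\rangle\big)\Phi(\xi,v)\,d\mu(\xi,v)+\varepsilon s_\varepsilon\Phi(x,e)=0$$

for some $s_\varepsilon\in\partial\psi(\langle e,f_\varepsilon(x)\rangle-y)$. Taking the inner product with $f_\varepsilon$ and using $tr'(t)\ge0$ gives $\|f_\varepsilon\|\le\varepsilon|L|_1/(2\lambda)$. Hence $s_\varepsilon\to\psi'(-y)$, and a Taylor expansion of $r'$ yields

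$$2\lambda(\mathrm{id}+C_\mu)f_\varepsilon=-\varepsilon s_\varepsilon\Phi(x,e)+O(\varepsilon^2).$$

So $\mathrm{BIF}(z;T,\mathrm P)$ exists and equals $-\psi'(-y)g^\mu_{x,e}/(2\lambda)$. Letting $y\to\infty$ and $\tilde y\to-\infty$ gives $I_q(x,x')\ge|g^\mu_{x,e}(x')|$. The case $\mu=0$ follows by a limit, and the sign of $e$ is immaterial. Thus $I_q=J_q$. ■

For the pinball loss, multiplying $Y$ by $\sigma>0$ preserves $r'(0)=0$ and divides $r''(0)$ by $\sigma$. The construction can then be carried out for any prescribed $\lambda$, which proves part 3 of Remark 3.

**Proof of Theorem 2.** Formula (5) does not involve the loss. The choice $\mu=0$ gives $I_1\ge|k|$, and the inclusion $\mathbb R^q\subset\mathbb R^{q+1}$ gives monotonicity in $q$. It remains to prove (1).

*Upper bound.* Let $u$ be admissible and $m=\tanh u$. Multiplication by $m$ is a contraction of $\mathcal H^q$. Since $|m|\le1$, it is also a contraction $M$ for the norm (4). Fix unit vectors $e,e'$ and write

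$$g=g^\mu_{x,e},\quad g'=g^\mu_{x',e'},\quad c=\langle g,g'\rangle_\mu=\langle e',g(x')\rangle,\quad c_0=\|g\|_\mu^2,\quad c_1=\|g'\|_\mu^2.$$

The adjoint of $M$ with respect to (4) satisfies $M^*g=m(x)g$ and $M^*g'=m(x')g'$. The Cauchy–Schwarz inequality for the positive operator $\mathrm{id}-MM^*$, together with (3), gives

$$|c|\cosh(u(x)-u(x'))\le\sqrt{c_0c_1}\le\tfrac12(c_0+c_1).$$

The same inequality for the positive operator $\mathrm{id}-(\mathrm{id}+C_\mu)^{-1}$ on $\mathcal H^q$, applied to $\Phi(x,e)$ and $\Phi(x',e')$, gives

$$\big|k(x,x')\langle e,e'\rangle-c\big|\le\sqrt{(1-c_0)(1-c_1)}\le1-\tfrac12(c_0+c_1).$$

Adding these, we get $|c|\,(1+\cosh(u(x)-u(x')))\le1+|k(x,x')|$. Taking suprema proves the second inequality in (1). The third follows from $|k|\le1/\cosh D_k$, which is immediate from the definition of admissibility.

*Lower bound on a finite set.* For $x=x'$ we have $I_\infty\ge|k|=1$. So let $x_0:=x$ and $x_1:=x'$ be distinct, and let $\eta>I_\infty(x_0,x_1)$. We must show that $D_k(x_0,x_1)\ge R:=\log(1/(2\eta))$, and we may assume $R>0$.

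Let $F=\{x_0,\dots,x_n\}\subset X$ and $K_{ij}:=k(x_i,x_j)$. We claim that some $u:F\to\mathbb R$ is admissible on $F$ and has $u(x_1)-u(x_0)\ge R$.

Consider the graph in which $i$ and $j$ are adjacent if $K_{ij}\ne0$. Admissibility can be checked on each component separately, and constants are admissible. The claim is therefore clear if $x_0$ and $x_1$ lie in different components. Otherwise we may assume that the graph is connected.

For $\sigma\in\mathbb R^{n+1}$ and $e\in\mathbb R$, put $h_i:=\sum_jK_{ij}\sigma_j$ and

$$A(\sigma,e):=\eta^2e^2-h_1^2,\qquad B_i(\sigma,e):=h_i\,(\sigma_i-e\mathbf 1_{\{i=0\}}),\quad i=0,\dots,n.$$

The finite sums of vectors $(A,B_0,\dots,B_n)(\sigma,e)$ form a convex cone in $\mathbb R^{n+2}$. We show that it does not meet the open negative orthant.

Suppose that a sum of $q$ such vectors has only negative coordinates. Adding a zero vector if necessary, we may take $q\ge2$. Collecting the summands, we obtain $\sigma_i,e\in\mathbb R^q$ such that $h:=\sum_j\Phi(x_j,\sigma_j)$ and $b_i:=e\mathbf 1_{\{i=0\}}-\sigma_i$ satisfy

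$$|h(x_1)|>\eta|e|\qquad\text{and}\qquad\langle b_i,h(x_i)\rangle>0\quad\text{for all }i.$$

Define

$$\mu:=\sum_{i=0}^n\frac{|b_i|^2}{\langle b_i,h(x_i)\rangle}\,\delta_{(x_i,\,b_i/|b_i|)}.$$

Then $C_\mu h=\sum_i\Phi(x_i,b_i)=\Phi(x_0,e)-h$, so $h=g^\mu_{x_0,e}$. By (5), $|h(x_1)|\le\eta|e|$, a contradiction.

By the separation theorem there are nonnegative numbers $w_*,w_0,\dots,w_n$, not all zero, with

$$w_*A(\sigma,e)+\sum_iw_iB_i(\sigma,e)\ge0\qquad\text{for all }\sigma,e.\tag{7}$$

For $e=0$ this reads

$$\frac12\sum_{i,j}(w_i+w_j)K_{ij}\sigma_i\sigma_j\ge w_*h_1^2.\tag{8}$$

In particular, the matrix $((w_i+w_j)K_{ij})$ is positive semidefinite. Taking $\sigma_i=\mathbf 1_{\{i=1\}}$ in (8) gives $w_1\ge w_*$.

If some $w_i$ were zero, the $i$-th row of this matrix would vanish, and so $w_j=0$ for all neighbors $j$ of $i$. By connectedness all $w_j$ would vanish, and then so would $w_*$. Hence all $w_i$ are positive.

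Now take $\sigma_i=\mathbf 1_{\{i=0\}}$ and $e=2$ in (7). This gives $w_0\le4\eta^2w_*\le4\eta^2w_1$. Put $u(x_i):=\frac12\log w_i$. Then $u(x_1)-u(x_0)\ge R$, and $u$ is admissible on $F$ because

$$\cosh(u(x_i)-u(x_j))=\frac{w_i+w_j}{2\sqrt{w_iw_j}}.$$

*Passage to $X$.* For finite $F\ni x_0,x_1$, let $\mathcal M_F$ be the set of all $m\in[-1,1]^X$ such that $m(x_1)=-m(x_0)\ge\tanh(R/2)$ and $(1-m(\xi)m(\xi'))k(\xi,\xi')$ is positive semidefinite on $F$. This set is closed in the product topology. It is not empty: add a constant to the function $u$ found above so that $u(x_1)=-u(x_0)$, and extend $\tanh u$ by zero.

The sets $\mathcal M_F$ decrease as $F$ grows, so by compactness they have a common element $m$. By Theorem 9 it is a contractive multiplier, and so is $tm$ for $0<t<1$. Thus $\operatorname{artanh}(tm)$ is admissible on $X$. Letting $t\uparrow1$ gives $D_k(x_0,x_1)\ge R$. ■

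For translation invariant kernels we use explicit designs. Let $\Gamma$ be either $\mathbb R^d$ with Lebesgue measure, or $s\mathbb Z\times\mathbb R^{d-1}$, $s>0$, with the product of counting and Lebesgue measure.

**Lemma 11** *Let either $q=1$ and $\omega=0$, or $q=2$ and $\omega\in\mathbb R^d$. Put $\kappa_\omega(x):=\kappa(x)\cos\langle\omega,x\rangle$. If $0<a<\alpha_q$, then*

$$S(\zeta):=\int_\Gamma\kappa_\omega(x)e^{-i\zeta\cdot x}\,dx$$

*is holomorphic in the tube $|\operatorname{Im}\zeta|<a$ and takes no value in $(-\infty,0)$ there.*

**Proof.** Since $I_q\le1$, there is a constant $C$ with $|\kappa(x)|\le I_q(0,x)\le Ce^{-a|x|}$ for all $x$. Hence $S$ is holomorphic in the tube.

Put $v(x):=1$ if $q=1$, and $v(x):=(\cos\langle\omega,x\rangle,\sin\langle\omega,x\rangle)$ if $q=2$. In both cases

$$k(x,\xi)\langle v(x),v(\xi)\rangle=\kappa_\omega(x-\xi).$$

Fix $t>0$. Let $\mu_n$ be the image under $\xi\mapsto(\xi,v(\xi))$ of the measure $t\mathbf 1_{\{|\xi|\le n\}}d\xi$ on $\Gamma$. Put $g_n:=g^{\mu_n}_{0,v(0)}$ and $\phi_n(x):=\langle v(x),g_n(x)\rangle$. By the definition of $g_n$ and by (5),

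$$\phi_n(x)+t\int_{\Gamma\cap\{|\xi|\le n\}}\kappa_\omega(x-\xi)\phi_n(\xi)\,d\xi=\kappa_\omega(x),\qquad|\phi_n(x)|\le Ce^{-a|x|}.$$

Because $\|g_n\|\le1$, a subsequence of $(g_n)$ converges weakly, and hence pointwise. The corresponding limit $\phi$ of $(\phi_n)$ obeys the same exponential bound. By dominated convergence, $\phi+t\,\kappa_\omega*\phi=\kappa_\omega$ on $\Gamma$. Its Fourier transform on $\Gamma$ therefore satisfies

$$\hat\phi(\zeta)\,(1+tS(\zeta))=S(\zeta),\qquad|\operatorname{Im}\zeta|<a.$$

This excludes $S(\zeta)=-1/t$, and $t>0$ was arbitrary. ■

We need two more facts. Suppose that $|\kappa(x)|\le Ce^{-a|x|}$ for some $a>0$. Since $\kappa$ is real and even, the Fourier transform of $\kappa(x)\cosh\langle b,x\rangle$ is $\operatorname{Re}\hat\kappa(\omega+ib)$. By Bochner's theorem, for $|b|<a$,

$$\kappa(x)\cosh\langle b,x\rangle\text{ is positive definite}\iff\operatorname{Re}\hat\kappa(\omega+ib)\ge0\ \text{ for all }\omega\in\mathbb R^d.\tag{9}$$

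Next, suppose also that $\hat\kappa$ omits $(-\infty,0)$ in the tube $|\operatorname{Im}\zeta|<a$. Being holomorphic and not constant, it is an open map, so it omits $0$ as well. Its principal argument is then well defined and vanishes on $\mathbb R^d$. If $|\arg\hat\kappa|\le c$ in the tube, then

$$|\arg\hat\kappa(\omega+ib)|\le c\,|b|/a,\qquad|b|<a.\tag{10}$$

To see this for $b\ne0$, take $a'\in(|b|,a)$. The functions $z\mapsto\pm\arg\hat\kappa(\omega+zb/|b|)-c\operatorname{Im}z/a'$ are bounded and harmonic on the strip $0\le\operatorname{Im}z\le a'$ and nonpositive on its boundary. By the maximum principle they are nonpositive inside. Now let $a'\uparrow a$.

**Proof of Theorem 4.** The functions $u(x)=\langle b,x\rangle$ with $|b|\le a_*$ are admissible, so $D_k(x,x')\ge a_*|x-x'|$. Theorem 2 gives the stated bound on $I_\infty$, and

$$a_*\le\alpha_\infty\le\dots\le\alpha_2\le\alpha_1.$$

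Let $0<a<\alpha_2$ and $|b|<a$. In Lemma 11 take $q=2$, $\Gamma=\mathbb R^d$ and $\zeta=ib$. Then

$$S(ib)=\tfrac12\big(\hat\kappa(ib+\omega)+\hat\kappa(ib-\omega)\big)=\operatorname{Re}\hat\kappa(\omega+ib).$$

This number is real, so by the lemma it is nonnegative for every $\omega$. By (9), $a\le a_*$. Hence $\alpha_2\le a_*$.

Let $0<a<\alpha_1$. By Lemma 11 with $q=1$ and $\Gamma=\mathbb R^d$, inequality (10) holds with $c=\pi$. Thus $\operatorname{Re}\hat\kappa(\omega+ib)\ge0$ for $|b|\le a/2$, and (9) gives $a/2\le a_*$. Hence $\alpha_1\le2a_*$. ■

**Proof of Corollary 5.** Part 1 holds because products of positive definite functions are positive definite.

In part 2, necessity follows by taking $\kappa_0(x)=\kappa(x)\cosh(ax)$. For sufficiency it is enough that $\cosh(bx)/\cosh(ax)$ is positive definite for $|b|<a$. Its Fourier transform is the classical integral

$$\frac{2\pi}{a}\,\frac{\cos\frac{\pi b}{2a}\,\cosh\frac{\pi\omega}{2a}}{\cos\frac{\pi b}a+\cosh\frac{\pi\omega}a}>0.$$

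In part 3 we have $|\kappa(x)|\le2e^{-a_*|x|}$, and (9) gives $\operatorname{Re}\hat\kappa\ge0$ in the tube of radius $a_*$. So $\hat\kappa$ has no zeros there, and (10) holds with $a=a_*$ and $c=\pi/2$. Divide (10) by $|b|$, let $b\to0$ along a ray, and apply the Cauchy–Riemann equations to $\log\hat\kappa$.

In part 4 we may assume $a_*>0$. The probability density $p=(2\pi)^{-d}\hat\kappa$ has second moment $d/\ell^2$. By part 3, the vector field $\omega p(\omega)$ and its divergence are integrable. Integration by parts gives

$$d=-\int\langle\omega,\nabla p(\omega)\rangle\,d\omega\le\frac\pi{2a_*}\int|\omega|\,p(\omega)\,d\omega\le\frac{\pi\sqrt d}{2a_*\ell}.\qquad■$$

### A.2 Calculations for the Results in Section 3

By rescaling we may assume $\gamma=1$.

#### A.2.1 Gaussian and Triangular Kernels

**Proof of Corollary 6.** For the Gaussian kernel $\nabla\log\hat\kappa$ is unbounded, and for the triangular kernel $\hat\kappa(2\pi)=0$. Part 3 of Corollary 5 gives $a_*=0$ in both cases, and Theorem 4 applies.

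For the Gaussian kernel, the power series feature map (Steinwart et al., 2006) extends $x\mapsto k(\cdot,x)$ to an entire, nowhere vanishing map $\Psi$ from $\mathbb C^d$ into the complexification of $\mathcal H$. Let $M$ be multiplication by a contractive multiplier $m$. Then $M^*\Psi(x)=m(x)\Psi(x)$ on $\mathbb R^d$. Evaluating both sides at $0$ shows that $m$ extends to an entire function, and the identity persists on $\mathbb C^d$. Thus $|m|\le1$ on $\mathbb C^d$, and $m$ is constant by Liouville's theorem. Hence $D_k\equiv0$, and (1) gives the last assertion. ■

#### A.2.2 Matérn Kernels

**Proof of Corollary 7.** The tail of $\kappa$ shows that $a_*\le1$. For $|b|<1$ we have, up to a positive constant which we omit,

$$\hat\kappa(\omega+ib)=\big(1-|b|^2+|\omega|^2+2i\langle\omega,b\rangle\big)^{-\beta}.$$

As $\omega$ varies, the argument of the bracket covers exactly the interval $[-\arcsin|b|,\arcsin|b|]$, because

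$$\max_{t\ge0}\frac{2t|b|}{1-|b|^2+t^2}=\frac{|b|}{\sqrt{1-|b|^2}}.$$

The condition in (9) is therefore equivalent to $\beta\arcsin|b|\le\pi/2$. So $a_*=\sin(\pi/(2\beta))$. By Theorem 4, only the upper bound on $\alpha_1$ remains to be shown.

Use Lemma 11 with $q=1$, $\Gamma=s\mathbb Z\times\mathbb R^{d-1}$ and $\zeta=(\pi/s+ib,0,\dots,0)$, where now $b\in(0,1)$ is a scalar. Poisson summation in the first coordinate gives

$$S(\zeta)=\frac2s\sum_{n=1,3,5,\dots}\operatorname{Re}\big(1+(n\pi/s+ib)^2\big)^{-\beta}.\tag{11}$$

If this number is negative, the lemma implies $\alpha_1\le b$.

Let $\beta\ge2$, $\delta:=4\cdot5^{-\beta}\le0.16$ and $\varphi:=(\pi/2+\delta)/\beta$. Choose $b=\sin\varphi$ and $s=\pi/\cos\varphi$. For $n=1$ the bracket in (11) equals $2\cos\varphi\,e^{i\varphi}$, so the first summand is $-(2\cos\varphi)^{-\beta}\sin\delta$. The $n$-th bracket has real part $(1+n^2)\cos^2\varphi$. Hence (11) is negative as soon as

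$$\sin\delta>(\cos\varphi)^{-\beta}\sum_{n=3,5,\dots}\Big(\frac2{1+n^2}\Big)^\beta.\tag{12}$$

The sum in (12) is at most

$$5^{-\beta}\sum_{n=3,5,\dots}\Big(\frac{10}{1+n^2}\Big)^2<1.25\cdot5^{-\beta}.$$

Since $\beta\varphi<1.74$ and $\log\cos$ is concave, $(\cos\varphi)^\beta\ge\cos^2(0.87)>0.4$. The right side of (12) is thus less than $3.2\cdot5^{-\beta}$, while $\sin\delta\ge0.99\,\delta=3.96\cdot5^{-\beta}$. Therefore $\alpha_1\le\sin\varphi$. ■

#### A.2.3 The Matérn Kernel with $\nu=3/2$ on the Line

**Proof of Proposition 8.** For $s>0$ put $N:=s\cosh s-\sinh s>0$ and

$$A:=\frac{\sinh s\cosh s-s}N,\qquad B:=\frac{\sinh^2s-s^2}{2N},\qquad C:=\frac{2\sinh^2s}N.$$

These numbers are positive and $A^2-BC=1$. So $A=\cosh\theta(s)$ and $\sqrt{BC}=\sinh\theta(s)$.

*Upper bound.* For $0<b<1$, summing the geometric series and its derivative gives, on $\Gamma=s\mathbb Z$,

$$S(\pi/s+ib)=\sum_{j\in\mathbb Z}(-1)^j(1+|j|s)e^{-|j|s+bjs}=\frac{N\,(\cosh\theta(s)-\cosh bs)}{(\cosh s+\cosh bs)^2}.\tag{13}$$

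The ratio $\theta(s)/s$ tends to infinity as $s\to0$, and $\theta(s)=s-\log s+o(1)$ as $s\to\infty$. Hence the ratio attains a minimum $\alpha<1$. At a minimizing $s$, (13) is negative for all $b\in(\alpha,1)$, so Lemma 11 gives $\alpha_1\le\alpha$.

For $b=a_*=1/\sqrt2$, all summands in (11) are nonnegative and at most one vanishes. So (13) is positive for every $s$, which proves $\alpha>a_*$.

*Reduction to interpolation.* In (5) it suffices to use finitely supported $\mu$, since these approximate every $C_\mu$ in operator norm. Write $G(x,x')=g^\mu_{x,1}(x')$. Adding a mass $t$ at a point $\xi$ replaces $G(x,x')$ by

$$G(x,x')-\frac{t\,G(x,\xi)G(\xi,x')}{1+t\,G(\xi,\xi)}.$$

This is monotone in $t\in[0,\infty]$, where $t=\infty$ corresponds to the constraint $f(\xi)=0$. We can therefore move the masses one at a time to $0$ or $\infty$ without decreasing $|G(x,x')|$.

Consequently it is enough to consider the orthogonal projection $h$ of $\kappa$ onto $\{f\in\mathcal H\,;\ f|_E=0\}$ for a finite set $E$. By symmetry, we need only show that $|h(x)|\le c\,e^{-\alpha x}$ for $x>0$. Here and below, $c$ denotes absolute constants.

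The function $h$ is a linear combination of translates of $\kappa$. It is twice continuously differentiable, vanishes on $E$, and solves $h''''-2h''+h=0$ off $E\cup\{0\}$. Define

$$\mathcal E(x):=\int_x^\infty\big(h''^2+2h'^2+h^2\big).$$

Then $h(x)^2\le\mathcal E(x)\le4\|h\|_{\mathcal H}^2\le4$. The jumps of $h'''$ in $(0,\infty)$ occur at zeros of $h$, so integration by parts gives

$$\mathcal E=-h'h''+hh'''-2hh'\qquad\text{on }(0,\infty)\setminus E.\tag{14}$$

At positive points of $E$ we have $\mathcal E=-h'h''$.

*Full gaps.* Let $\xi-s$ and $\xi$ be consecutive positive points of $E$. Put $p_1=-h'(\xi)$ and $p_2=h''(\xi)$, so that $p_1p_2=\mathcal E(\xi)\ge0$. For $0\le t\le s$,

$$h(\xi-t)=p_1\sinh t+\tfrac12p_2\,t\sinh t+p_3\,(t\cosh t-\sinh t),$$

and $h(\xi-s)=0$ forces $p_3=-(p_1+p_2s/2)\sinh s/N$. Differentiating gives

$$h'(\xi-s)=Ap_1+Bp_2,\qquad-h''(\xi-s)=Cp_1+Ap_2.$$

By the inequality between the arithmetic and geometric means,

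$$\mathcal E(\xi-s)=(Ap_1+Bp_2)(Cp_1+Ap_2)\ge\big(A+\sqrt{BC}\big)^2p_1p_2\ge e^{2\alpha s}\,\mathcal E(\xi).\tag{15}$$

*Partial gaps.* Let $(\xi,\xi+t)\subset(0,\infty)$ contain no point of $E$. On this interval split the vector $U=(h,h',h'',h''')$ as $U_-+U_+$, corresponding to solutions of the forms $(c_1+c_2x)e^{-x}$ and $(c_3+c_4x)e^{x}$.

The quadratic form in (14) is negative definite on solutions of the second form, where it equals minus the energy on $(-\infty,x)$. Since $\mathcal E\ge0$, it follows that $|U_+|\le c|U_-|$ throughout the interval. For $t\ge1$, taking one-sided limits at the endpoints, we obtain

$$\mathcal E(\xi+t)\le c\,|U_-(\xi+t)|^2\le c\,(1+t)^2e^{-2t}|U(\xi)|^2\le c\,e^{-2\alpha t}\,\mathcal E(\xi).\tag{16}$$

The last step uses $\alpha<1$ and $|U(\xi)|^2\le c\int_\xi^{\xi+1}h^2$, which holds because the space of solutions is finite dimensional. For $t<1$, the inequality between the two ends of (16) follows from the monotonicity of $\mathcal E$.

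The points of $E$ divide $(0,x)$ into full gaps and at most two partial gaps. Combining (15) and (16) gives $\mathcal E(x)\le c\,e^{-2\alpha x}$. Hence $\alpha_1\ge\alpha$. ■
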